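# How Many Posterior Samples Does Soft-Robust Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The static soft-robust criterion avoids the optimizer's curse when it is evaluated on the exact posterior, but in practice it is optimized over $N$ sampled transition models. We determine, up to absolute constants, how much of the curse this sampling brings back. With $S$ states, $A$ actions and effective horizon $H$, the worst-case curse is of order $\min\{1,\sqrt{d/N}\}$. For deterministic policies, $d=S\log A$. For randomized policies, $d$ passes through three regimes as the horizon grows: $SH\log(eA/H)$, $SA\log(eH/A)$ and $SA\log(eS)$. The last exceeds the number of policy parameters by an unbounded factor. In large problems, no choice of the risk parameters removes the curse with $o(d)$ samples. At any fixed risk level, the same $d$ determines how many samples the best algorithm needs to find a near-optimal soft-robust policy.

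## 1 Introduction

In batch reinforcement learning, the transition model of a Markov decision process (MDP) is uncertain, and this uncertainty is often described by a posterior distribution. Lobo, Ghavamzadeh and Petrik (2020) propose to maximize the *static soft-robust criterion*, which combines the posterior mean and the conditional value at risk (CVaR) of the return. Their Theorem 3.3 shows that this criterion avoids the *optimizer's curse* (Smith and Winkler, 2006): on average, the optimal objective does not overstate the true return of the chosen policy.

That theorem concerns the exact posterior, while their algorithms work with $N$ posterior samples. They observe a generalization error in their experiments and leave its study open. Generic sample average approximation (SAA) theory shows that accuracy $\epsilon$ in the mean return takes $O(S\log A/\epsilon^2)$ samples for deterministic policies and $O(SA\log(H/\epsilon)/\epsilon^2)$ for randomized ones (Shapiro et al., 2014). Tamar et al. (2022) prove a lower bound for history-dependent policies. We know of none for the stationary policies that soft-robust methods compute. Appendix E discusses related work further.

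In this paper, we show that the exact order is $d/\epsilon^2$. Here $d=d(\Pi_D):=S\log A$ for deterministic policies, and for randomized policies

$$
d=d(\Pi):=\begin{cases}
SH\log(eA/H) & \text{if } H\le A,\\
SA\log(eH/A) & \text{if } A\le H\le SA,\\
SA\log(eS) & \text{if } H\ge SA.
\end{cases}\tag{1.1}
$$

This result has three consequences. *First*, randomization, which soft-robust optimality may require, has a statistical price. At long horizons, the dependence on the number of actions rises from $\log A$ to $A$. *Second*, counting parameters gives the wrong answer in both directions. With a short horizon, far fewer than $SA$ samples suffice. With two actions and a long horizon, a policy has $S$ parameters but can overfit order $S\log S$ models. *Third*, the sample size cannot be reduced by more risk aversion or by a better algorithm.

The main difficulty is the superlinear lower bound. The return is monotone in each probability of a two-action policy, and a Markov chain cannot count its visits to a state. A model therefore cannot simply read off the digits of one probability. We instead construct random models that amplify many small differences between two policies into a constant difference in return.

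Section 3 states the main results. Section 4 describes the constructions behind the lower bounds, and Section 5 derives the matching upper bounds.

## 2 Preliminaries

We consider MDPs with $S\ge4$ states, $A\ge2$ actions and discount factor $\gamma\in[1/2,1)$, and write $H=1/(1-\gamma)$. The rewards $r(s,a,s')$ and the initial distribution $p_0$ are known. The sets of stationary randomized and deterministic policies are $\Pi$ and $\Pi_D$. The return of a policy $\pi$ in a transition model $P$ is

$$\rho(\pi,P)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\, r(S_t,A_t,S_{t+1})\Big].$$

We normalize $|r|\le1-\gamma$, so that $|\rho|\le1$. For rewards bounded by $r_{\max}$, all errors are multiplied by $r_{\max}H$. Throughout, $\Pi'$ stands for either $\Pi$ or $\Pi_D$, and $d=d(\Pi')$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Soft-Robust Criterion.** Let $f$ be the posterior. For $\lambda\in[0,1]$, $\alpha\in[0,1)$ and $\beta=1-\alpha$, the static soft-robust objective is

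$$\rho^S(\pi)=(1-\lambda)\,\mathbb E_f[\rho(\pi,P)]+\lambda\operatorname{CVaR}^\alpha_f[\rho(\pi,P)],$$

$$\operatorname{CVaR}^\alpha_f[Z]=\max_{b\in\mathbb R}\big(b-\beta^{-1}\mathbb E_f[(b-Z)_+]\big).\tag{2.1}$$

The CVaR is the mean of the lowest $\beta$ fraction of $Z$. An *instance* is a triple $(r,p_0,f)$.

**Sampled Objective.** Given the data, the true model $P^\star$ and the samples $P^1,\dots,P^N$ are independent draws from $f$. Let $\hat\rho$ be the objective $\rho^S$ with $f$ replaced by the empirical distribution $\hat f$ of the samples. Let $\hat\pi$ maximize $\hat\rho$ over $\Pi'$, with any measurable rule for ties. For $\Pi'=\Pi_D$, this is the policy computed by the SR-MILP of Lobo et al. The *curse* is the negative of their expected post-decision surprise:

$$\operatorname{curse}_N=\mathbb E\big[\hat\rho(\hat\pi)-\rho(\hat\pi,P^\star)\big].$$

**Shattering.** The class $\Pi'$ *shatters* models $P_1,\dots,P_q$ with margin $t>0$ at levels $l_1,\dots,l_q$ if, for every $z\in\{\pm1\}^q$, some $\pi\in\Pi'$ satisfies $z_j(\rho(\pi,P_j)-l_j)\ge t$ for all $j$. The largest such $q$ is the fat-shattering dimension $\operatorname{fat}(\Pi',t)$. The same definition applies to any class of real functions.

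## 3 Limits of Sampled Soft-Robust Optimization

In this section, we state how far the guarantee of Lobo et al. extends to a sampled posterior. The proofs are in Appendix B. The first theorem gives the order of the curse.

**Theorem 3.1.** *For every instance and all $N,\lambda,\alpha$,*
$$\operatorname{curse}_N\le C\min\{1,\sqrt{d/N}\}.$$
*For all $S,A,\gamma$, there is an instance on which, for $\lambda=0$ and every $N$,*
$$\operatorname{curse}_N\ge c\min\{1,\sqrt{d/N}\}.$$

With the exact posterior, taking $\lambda>0$ makes the objective pessimistic. One may hope that enough pessimism compensates for a small sample. The next theorem rules this out, even when $\hat\rho$ is the minimum return over the sampled models.

**Theorem 3.2.** *For all $A,\gamma$ and $S\ge C$, there is an instance on which $\operatorname{curse}_N\ge c$ for every $N\le c\,d$, $\lambda\in[0,1]$ and $\alpha\in[0,1)$.*

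We now turn from the estimate to the policy. An *algorithm* knows all problem parameters except $f$, observes the $N$ sampled models, and outputs a policy $\tilde\pi$. The algorithm may be randomized, and $\tilde\pi$ may be history-dependent. Its *loss* is $\mathbb E[\max_{\pi\in\Pi'}\rho^S(\pi)-\rho^S(\tilde\pi)]$. Define

$$\Gamma=(1-\lambda)\min\Big\{1,\sqrt{\tfrac dN}\Big\}+\lambda\min\Big\{1,\sqrt{\tfrac d{(1-\alpha)N}}\Big\}.$$

**Theorem 3.3.** *For all $S,A,\gamma,N,\lambda,\alpha$, every algorithm has loss at least $c\,\Gamma$ on some instance. The policy $\hat\pi$ has loss at most $C\Lambda\Gamma$ on every instance, where*
$$\Lambda=1\ \text{ for }\Pi_D,\qquad \Lambda=\min\{(1-\alpha)^{-1/2},\log^2(eN)\}\ \text{ for }\Pi.$$

Thus SR-MILP is minimax optimal among deterministic policies, up to a constant, in all six parameters. For randomized policies, the bounds match up to a constant for each fixed $\alpha$, and up to $\log^2(eN)$ uniformly in $\alpha$.

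## 4 Shattering Transition Models

In this section, we construct the models behind all three lower bounds. They share a start state $s_0$, two absorbing states $\oplus$ and $\ominus$, and $S-3$ *inner* states. The reward is $1-\gamma$ in $\oplus$, $-(1-\gamma)$ in $\ominus$, and zero elsewhere.

A *test* is a model on these states in which $s_0$ is never re-entered and the transition from $s_0$ does not depend on the action. Let $\zeta\ge1$ be the time of absorption in $\oplus$ or $\ominus$, and let $Y=\pm1$ indicate which is reached. With $\gamma^\infty=0$,

$$\rho(\pi,P)=\mathbb E[\gamma^\zeta Y]\in[-\gamma,\gamma].\tag{4.1}$$

The *mirror* of a test exchanges $\oplus$ and $\ominus$ as destinations from all other states. Mirroring negates the return of every policy, including history-dependent ones. Any distribution over tests is a posterior: take it as the prior, with data collected in $\oplus$, where all tests agree.

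**Theorem 4.1.** *There is an absolute constant $\eta\in(0,1]$ such that $\Pi'$ shatters at least $c\,d$ tests with margin $\eta$ at level zero.*

The theorem combines two constructions. The proofs for this section are in Appendix C.

### 4.1 Shattering using Sparse Policies

A model can hold the agent in a state until it plays an action from a chosen block. Within the horizon, it can thus inspect any one of about $H$ actions that the policy mixes.

**Proposition 4.2.** *Let $1\le k\le\min\{A/2,H\}$ be an integer. Policies that are uniform on $k$ actions in each state shatter $(S-3)\,k\lfloor\log_2(A/k)\rfloor$ tests with margin $1/8$ at level zero.*

This settles deterministic policies and the regime $H\le A$. It never gives more than $SA$ tests.

### 4.2 Shattering using Restart Trees

To go beyond $SA$, each action probability must store many bits. Fix $K=(4\cdot10^5)^2$ and let $\sigma(y)=1/(1+e^{-y})$. Set $m=\lfloor A/2\rfloor$ and choose disjoint pairs of actions $(a_j^1,a_j^0)$ for $j=1,\dots,m$.

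A *restart tree* is a complete $K$-ary tree of height $h$ whose nodes are inner states. We describe its transitions in terms of calls, each of which returns a bit.

- A **leaf** has a label $j\in\{1,\dots,m\}$. It returns $1$ when $a_j^1$ is played and $0$ when $a_j^0$ is played. Other actions keep the agent in the leaf.
- An **internal node** has a label $(\varepsilon,b)$, where $\varepsilon\in\{\pm1\}^K$ and $b$ is an integer with $|b|\le2\sqrt K$. Whatever the action, it picks side $+1$ with probability $\sigma(b)$ and side $-1$ otherwise. It then calls, in order, the children $i$ whose $\varepsilon_i$ equals that side.
- A called child *passes* if it returns $1$, and passes with probability $1/2$ if it returns $0$. At the first failure, the agent goes back to the parent, which starts over. If no child fails, the parent returns $1$ for side $+1$ and $0$ for side $-1$.

The start state calls the root. The root's output $1$ leads to $\oplus$, and its output $0$ leads to $\ominus$. No memory is needed, because a node's position determines its side and its next sibling.

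Given numbers $x_{s,j}\in[0,1]$, let $\pi_x$ be a policy that, in leaf $s$, plays $a_j^1$ with probability $x_{s,j}/m$ and $a_j^0$ with probability $(1-x_{s,j})/m$. Let $u_v(x)$ be the probability that node $v$ returns $1$ under $\pi_x$.

**Lemma 4.3.** *A labeled restart tree defines a test. A leaf $s$ with label $j$ has $u_s(x)=x_{s,j}$. An internal node whose children have values $u_1,\dots,u_K$ has value*
$$G_{\varepsilon,b}(u)=\sigma\Big(b+\sum_{i=1}^K\varepsilon_i\log\frac{1+u_i}2\Big).$$
*Moreover, $\mathbb E[\zeta]\le AB^h$, where $B=2^K(K+1)$.*

We now draw all labels independently and uniformly. A random gate is sensitive to its inputs with probability of order $K^{-1/2}$. When it is sensitive, the squared differences of its $K$ inputs add up. The net effect is a gain of order $\sqrt K$ over the average input.

**Lemma 4.4.** *Let $(u_i,u_i')\in[0,1]^2$, $i=1,\dots,K$, be independent random pairs that are also independent of the uniform label $(\varepsilon,b)$. Then*
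$$\mathbb E\big[(G_{\varepsilon,b}(u)-G_{\varepsilon,b}(u'))^2\big]\ge\frac4K\min\Big\{1,\sum_{i=1}^K\mathbb E[(u_i-u_i')^2]\Big\}.$$

Each level of the tree therefore doubles small differences, and $h$ levels resolve $h$ binary digits.

**Lemma 4.5.** *Let $x,x'$ have entries in $\{1,\dots,2^h\}/2^h$. If they differ in a fraction $\theta$ of the coordinates $(s,j)$ of a tree, then*
$$\mathbb E\big[(u_{\rm root}(x)-u_{\rm root}(x'))^2\big]\ge4\theta/K.$$

The bound does not depend on $h$. The tree must fit in the state space and finish within the horizon, which allows a height of order $\log\min\{S,H/A\}$.

**Proposition 4.6.** *If $R:=\min\{S,H/A\}\ge B^8$, then $\Pi$ shatters at least $c\,SA\log R$ tests with margin $c$ at level zero.*

The constants in this construction are very poor, and we have not optimized them. Those in Proposition 4.2 are moderate.

## 5 Sample Approximation Error

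In this section, we show that the constructions above are optimal. The proofs are in Appendix D. With independent uniform signs $\varepsilon_i$, define the worst-case Rademacher complexity

$$\mathfrak R_N=\sup_{P_1,\dots,P_N}\mathbb E\sup_{\pi\in\Pi'}\Big|\frac1N\sum_{i=1}^N\varepsilon_i\,\rho(\pi,P_i)\Big|.$$

**Theorem 5.1.** *For all $r$ and $p_0$, we have $\mathfrak R_N\le C\sqrt{d/N}$ and $\operatorname{fat}(\Pi',t)\le Cd/t^2$.*

The main idea is to draw each state's actions in advance. Given how often each action was drawn, the trajectory no longer depends on the policy. This gives the first two regimes of (1.1), and the third follows because the return is a rational function of degree $S$. With the rewards of Section 4, we conclude that $\operatorname{fat}(\Pi',\eta)=\Theta(d)$.

The following proposition extends the bound to the soft-robust objective.

**Proposition 5.2.** *On every instance, $\mathbb E\sup_{\pi\in\Pi'}|\hat\rho(\pi)-\rho^S(\pi)|\le C\Lambda\Gamma$.*

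## 6 Conclusion

We determined the number of posterior samples that static soft-robust optimization needs, for deterministic and for randomized stationary policies. Two questions remain. For randomized policies, the factor $\Lambda$ separates our bounds as $\alpha\to1$. Our hard posteriors also correlate the transitions of different state-action pairs, and product posteriors may need fewer samples.

## A Auxiliary Results

We use textbook inequalities, including symmetrization, contraction, Massart's finite-class bound and Dudley's chaining bound. We also use three published results. Let $\mathcal F$ be a class of functions with values in $[-1,1]$, and let $0<t<1$.

**Fact A.1** (Mendelson and Vershynin, 2003, Theorem 1). *For every probability measure $\mu$, the logarithm of the $t$-covering number of $\mathcal F$ in $L_2(\mu)$ is at most $C\operatorname{fat}(\mathcal F,ct)\log(2/t)$.*

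**Fact A.2** (Alon et al., 1997; see Anthony and Bartlett, 1999, Theorem 12.8). *On any $n$ points, the logarithm of the $t$-covering number of $\mathcal F$ in $\ell_\infty$ is at most $C(1+\operatorname{fat}(\mathcal F,ct))\log^2(2n/t)$.*

**Fact A.3** (Warren, 1968). *Any $q\ge n$ real polynomials of degree at most $k$ in $n$ variables attain at most $(4ekq/n)^n$ sign patterns in $\{\pm1\}^q$.*

## B Proofs: Section 3

Let $P_1,\dots,P_q$ be the $q\ge c\,d$ tests of Theorem 4.1, and let $P_{-j}$ be the mirror of $P_j$.

*Proof of Theorem 3.1.* The empirical CVaR is at most the empirical mean. By symmetrization,
$$\operatorname{curse}_N\le\mathbb E\sup_{\pi\in\Pi'}\big(\mathbb E_{\hat f}[\rho(\pi,P)]-\mathbb E_f[\rho(\pi,P)]\big)\le2\mathfrak R_N.$$
Theorem 5.1 and $\mathfrak R_N\le1$ give the upper bound.

For the lower bound, let $f$ be uniform on the $2q$ tests $P_{\pm j}$. Every policy has posterior mean return zero, so $\operatorname{curse}_N=\mathbb E[\max_\pi\hat\rho(\pi)]$. Let $W_j$ be the number of samples equal to $P_j$ minus the number equal to $P_{-j}$. A policy that realizes the signs of the $W_j$ has $\hat\rho(\pi)\ge(\eta/N)\sum_j|W_j|$.

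With $\nu=N/q$, we have $\mathbb EW_j^2=\nu$ and $\mathbb EW_j^4\le\nu+3\nu^2$. Hölder's inequality gives
$$\mathbb E|W_j|\ge\frac{(\mathbb EW_j^2)^{3/2}}{(\mathbb EW_j^4)^{1/2}}\ge\frac{\nu}{\sqrt{1+3\nu}}.$$
Hence $\operatorname{curse}_N\ge\eta/\sqrt{1+3N/q}\ge(\eta/2)\min\{1,\sqrt{q/N}\}$. ∎

*Proof of Theorem 3.2.* Let $k=\lceil4/\eta\rceil$ and assume $S\ge k+3$. Form $k$ disjoint groups of $S'=\lfloor(S-3)/k\rfloor$ inner states. Theorem 4.1, applied with $S'+3\ge S/k$ states, gives $q'$ shattered tests in each group. Dividing $S$ by $k$ reduces $d$ by a factor of at most $k\log(ek)$, so $q'\ge c\,d$.

Define $f$ as follows. In each group independently, pick one of its $q'$ tests uniformly and mirror it with probability $1/2$. From $s_0$, use the average of the $k$ start distributions. The return is then the average of the $k$ test returns, and its posterior mean is zero for every policy. The policy can be chosen separately in each group.

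Consider the bipartite graph that joins each of the $N$ samples to the $k$ tests it picked, ignoring mirroring. A given cycle through $\ell\ge2$ samples and $\ell$ tests is present with probability at most $(q')^{-2\ell}$. There are at most $(Nkq')^\ell$ such cycles. If $N\le\eta q'/(4k)$, the graph therefore has a cycle with probability at most $\sum_{\ell\ge2}(\eta/4)^\ell\le\eta/12$.

Suppose there is no cycle. Discard the tests that were not picked, and root each component at a sample. Give each test the sign $-1$ if its parent sample mirrored it, and $+1$ otherwise. Take a policy that realizes these signs. Every sample is the parent of at least $k-1$ of its tests, so the policy's return in every sampled model is at least
$$\frac{(k-1)\eta-1}k\ge\eta-\frac2k\ge\frac\eta2.$$
For all $\lambda$ and $\alpha$, the objective $\hat\rho$ is at least the smallest sampled return, and it is never below $-1$. Thus $\operatorname{curse}_N\ge\eta/2-(3/2)(\eta/12)\ge\eta/4$. ∎

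*Proof of Theorem 3.3.* The loss of $\hat\pi$ is at most $2\,\mathbb E\sup_\pi|\hat\rho(\pi)-\rho^S(\pi)|$, so Proposition 5.2 gives the upper bound.

For the lower bound we use Assouad's method. Fix $p\in(0,1]$ and set $\theta=(\eta/3)\min\{1,\sqrt{q/(pN)}\}$. For $z\in\{\pm1\}^q$, let $f_z$ give probability $p(1\pm\theta z_j)/(2q)$ to $P_{\pm j}$. It gives the remaining probability $1-p$ to a fixed test $P_\circ$. Define
$$J_z(\pi)=\frac\theta q\sum_{j=1}^qz_j\,\rho(\pi,P_j).$$
In each of the following two cases, (4.1) shows that $\rho^S(\pi)=wJ_z(\pi)+\text{const}$ for all policies, including history-dependent ones.

1. Let $p=\beta$, and let $P_\circ$ go directly to $\oplus$. The tests $P_{\pm j}$ form the lowest $\beta$ fraction, so the CVaR equals $J_z(\pi)$ and $w=\lambda+(1-\lambda)\beta$.
2. If $\beta\le1/2$, let $p=1/2$, and let $P_\circ$ go directly to $\ominus$. The CVaR equals $-\gamma$ and $w=(1-\lambda)/2$.

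Shattering gives $\max_{\pi\in\Pi'}J_z(\pi)\ge\theta\eta$. If $z$ and $z'$ differ in one coordinate, then
$$\operatorname{KL}(f_z\|f_{z'})\le\frac{p\theta}q\log\frac{1+\theta}{1-\theta}\le\frac{4p\theta^2}q.$$
By Pinsker's inequality, the laws of the $N$ samples are within total variation distance $\theta\sqrt{2pN/q}\le\eta/2$. For uniform $z$, every algorithm thus satisfies $\mathbb E[z_j\,\rho(\tilde\pi,P_j)]\le\eta/2$ for each $j$. Its loss, averaged over $z$, is at least
$$\frac{w\theta\eta}2=\frac{w\eta^2}6\min\{1,\sqrt{q/(pN)}\}.$$
Case 1 gives the second term of $\Gamma$, and also the first when $\beta>1/2$. Case 2 gives the first term when $\beta\le1/2$. The larger term is at least $\Gamma/2$. ∎

## C Proofs: Section 4

Inner states that a test does not use are made absorbing.

*Proof of Proposition 4.2.* Let $\ell=\lfloor\log_2(A/k)\rfloor$. Choose $k$ disjoint blocks of $2^\ell$ actions, and identify each block with $\{\pm1\}^\ell$. There is one test for each inner state $s$, block $j$ and index $i\le\ell$. It moves from $s_0$ to $s$ and stays there until an action in block $j$ is played. It then moves to $\oplus$ or $\ominus$ according to the $i$-th sign of that action.

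Given a desired sign for every test, choose for each $s$ and $j$ the action that spells the $\ell$ desired signs. In state $s$, play the $k$ chosen actions uniformly. Each test then ends on the desired side, and $\mathbb E\zeta=1+k$. By Jensen's inequality and $H\ge2$,
$$\mathbb E\gamma^\zeta\ge\gamma^{1+k}\ge\tfrac12(1-1/H)^H\ge\tfrac18.\qquad∎$$

*Proof of Lemma 4.3.* We first give the transition kernel explicitly. For each node $v$ we define, from the root down, the distributions $O_v^1,O_v^0$ of the next state when $v$ returns $1$ or $0$. At the root they are $\delta_\oplus$ and $\delta_\ominus$.

For a child $y$ of $v$, let $O_y^1$ be the point mass on the next child of the same side. If there is none, let it be $O_v^1$ on side $+1$ and $O_v^0$ on side $-1$. Set $O_y^0=\frac12O_y^1+\frac12\delta_v$.

An internal node $v$ moves to the first child of its chosen side. If that side is empty, it moves according to $O_v^1$ or $O_v^0$, respectively. A leaf $s$ with label $j$ moves according to $O_s^1$ under $a_j^1$, moves according to $O_s^0$ under $a_j^0$, and otherwise stays. This test implements the calls described in Section 4.2.

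In a leaf, each step ends the call with probability $1/m$, and the output is then $1$ with probability $x_{s,j}$. In an internal node, the rounds between restarts are independent and identically distributed. Child $i$ passes with probability $p_i=(1+u_i)/2$. One round returns $1$ and $0$ with respective probabilities
$$\sigma(b)\prod_{i:\varepsilon_i=1}p_i\qquad\text{and}\qquad\sigma(-b)\prod_{i:\varepsilon_i=-1}p_i.$$
Their ratio is $\exp(b+\sum_i\varepsilon_i\log p_i)$, which gives $G_{\varepsilon,b}$. Their sum is at least $2^{-K}$, so the expected number of rounds is at most $2^K$.

If every child call has expected length at most $T\ge1$, Wald's identity bounds that of the parent by $2^K(1+KT)\le BT$. A leaf call has expected length $m$. Hence $\mathbb E\zeta\le1+mB^h\le AB^h$. ∎

*Proof of Lemma 4.4.* First fix $u$ and $u'$. Let $w_i=\log\frac{1+u_i}2$, define $w_i'$ likewise, and set
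$$X=\sum_i\varepsilon_iw_i,\qquad\Delta=\sum_i\varepsilon_i(w_i-w_i').$$
Since $|w_i-w_i'|\ge|u_i-u_i'|/2$, we have $\mathbb E\Delta^2\ge\|u-u'\|_2^2/4$. Rademacher sums satisfy $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$. The Paley–Zygmund inequality therefore gives
$$\mathbb P\big[|\Delta|\ge\|u-u'\|_2/4\big]\ge3/16.$$
Also $\mathbb EX^2\le K(\log2)^2\le K/2$, so $\mathbb P[|X|>2\sqrt K]\le1/8$. With probability at least $1/16$, we thus have both $|\Delta|\ge\|u-u'\|_2/4$ and $|X|\le2\sqrt K$.

Given such an $\varepsilon$, at least one of the $4\sqrt K+1\le5\sqrt K$ values of $b$ satisfies $|b+X|\le1/2$. Because $\sigma'\ge1/6$ on $[-1,1]$, this value gives
$$|\sigma(b+X)-\sigma(b+X-\Delta)|\ge\tfrac16\min\{|\Delta|,\tfrac12\}\ge\tfrac1{24}\min\{1,\|u-u'\|_2\}.$$
Since $16\cdot5\cdot24^2=46080$,
$$\mathbb E_{\varepsilon,b}\big[(G_{\varepsilon,b}(u)-G_{\varepsilon,b}(u'))^2\big]\ge\frac{\min\{1,\|u-u'\|_2^2\}}{46080\sqrt K}.$$

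Now let the pairs be random. The variables $Z_i=(u_i-u_i')^2\in[0,1]$ are independent, so
$$\mathbb E\min\Big\{1,\sum_iZ_i\Big\}\ge1-\prod_i(1-\mathbb EZ_i)\ge1-e^{-\sum_i\mathbb EZ_i}\ge\frac12\min\Big\{1,\sum_i\mathbb EZ_i\Big\}.$$
Finally, $1/(92160\sqrt K)\ge4/K$ because $\sqrt K=4\cdot10^5$. ∎

*Proof of Lemma 4.5.* Let $\theta_v$ be the fraction of the coordinates in the subtree of $v$ on which $x$ and $x'$ differ. Let $M_v=\mathbb E[(u_v(x)-u_v(x'))^2]$. We show by induction that a node of height $i\le h$ satisfies
$$M_v\ge\frac4K\,4^{i-h}\,\theta_v.$$
At a leaf, distinct entries differ by at least $2^{-h}$ and the label is uniform, so $M_v\ge4^{-h}\theta_v$.

At an internal node, the children's values depend on disjoint sets of labels, so Lemma 4.4 applies. The fractions $\theta_y$ of the children $y$ sum to $K\theta_v$. By induction, $\sum_yM_y\ge4^{i-h}\theta_v$. This lower bound is at most $1$, so Lemma 4.4 gives the claim. The lemma is the case $i=h$. ∎

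*Proof of Proposition 4.6.* Set $h=\lfloor\log R/(2\log B)\rfloor\ge4$. Then $K^h\le B^h\le\sqrt R$, and a tree has at most $2K^h\le S-3$ nodes. Place $\lfloor(S-3)/(2K^h)\rfloor$ disjoint trees in the inner states. Together they have at least $(S-3)/4$ leaves, so $x$ has $n\ge m(S-3)/4\ge c\,SA$ coordinates.

Let $\mu$ be the distribution of the test in which $s_0$ calls a uniformly chosen tree with uniform random labels.

*Step 1: many separated policies.* In the grid $(\{1,\dots,2^h\}/2^h)^n$, a Hamming ball of radius $n/2$ has at most $2^n2^{hn/2}$ points. Greedy selection gives a set $\mathcal X$ of at least $2^{n(h/2-1)}\ge2^{nh/4}$ points, any two of which differ in at least half of the coordinates.

Averaging Lemma 4.5 over the trees shows that distinct $x,x'\in\mathcal X$ satisfy
$$\|u_{\rm root}(x)-u_{\rm root}(x')\|_{L_2(\mu)}\ge\sqrt{2/K}.$$
By (4.1) and Lemma 4.3, every test $P$ in the support of $\mu$ satisfies
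$$|\rho(\pi_x,P)-(2u_{\rm root}(x)-1)|\le\mathbb E[1-\gamma^\zeta]\le\frac{AB^h}H\le\frac1{\sqrt R}\le\frac1{4\sqrt K}.$$
Hence
$$\|\rho(\pi_x,\cdot)-\rho(\pi_{x'},\cdot)\|_{L_2(\mu)}\ge\frac{2\sqrt2-1/2}{\sqrt K}>\frac2{\sqrt K}.$$

*Step 2: shattering.* A ball of radius $1/\sqrt K$ in $L_2(\mu)$ contains at most one of these return functions. Apply Fact A.1 to their restrictions to the support of $\mu$. Since $K$ is an absolute constant, they shatter at least $c\log|\mathcal X|\ge c\,SA\log R$ tests $P_j$ with an absolute margin $t$, at some levels $l_j$. By (4.1), $|l_j|\le\gamma$.

*Step 3: moving the levels to zero.* Modify the first transition of $P_j$. Keep it with probability $1/2$, go to $\oplus$ with probability $(1-l_j/\gamma)/4$, and go to $\ominus$ with probability $(1+l_j/\gamma)/4$. The new return is $(\rho(\pi,P_j)-l_j)/2$. The new tests are therefore shattered with margin $t/2$ at level zero. ∎

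*Proof of Theorem 4.1.* For $\Pi_D$, apply Proposition 4.2 with $k=1$.

For $\Pi$, let $M=\min\{A,H\}$ and $k=\lfloor\min\{A/2,H\}\rfloor$. Then $M/3\le k\le M$ and $A/k\ge2$, so Proposition 4.2 gives at least $c\,SM\log(eA/M)$ tests. This is $c\,d$ when $H\le A$.

When $H\ge A$, we have $d=SA\log(eR)$. If $R<B^8$, then $d\le C\,SA$ and the same tests suffice. Otherwise, Proposition 4.6 applies. ∎

## D Proofs: Section 5

*Proof of Theorem 5.1.* For $\Pi_D$, the bound on $\mathfrak R_N$ is Massart's bound for $A^S$ functions. For $\Pi$, we distinguish two cases.

*Case $H\le SA$.* Write $\rho=\sum_{n\ge1}(1-\gamma)\gamma^{n-1}\rho_n$, where
$$\rho_n(\pi,P)=H\,\mathbb E[r(S_{n-1},A_{n-1},S_n)]\in[-1,1].$$
To simulate $n$ steps, draw for each state $s$ a list of $n$ independent actions from $\pi(s)$. Use the $i$-th entry on the $i$-th visit to $s$. Let $\tau$ record how often each action occurs in each list.

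The law of $\tau$ does not depend on $P$. Given $\tau$, the lists are independent uniform arrangements, whose law does not depend on $\pi$. Therefore
$$\rho_n(\pi,P)=\sum_\tau\mathbb P_\pi[\tau]\,\psi_\tau(P)$$
for fixed functions $\psi_\tau$ with values in $[-1,1]$. Their number is $\binom{n+A-1}n^S\le e^{S\varphi(n)}$, where
$$\varphi(n)=n\log(1+A/n)+A\log(1+n/A).$$
Convex combinations do not increase Rademacher complexity. By Massart's bound, the functions $\rho_n(\pi,\cdot)$ have complexity at most $\sqrt{2(\log2+S\varphi(n))/N}$.

The function $\varphi$ is concave, because $\varphi'(n)=\log(1+A/n)$ decreases. The distribution with weights $(1-\gamma)\gamma^{n-1}$ has mean $H$. Jensen's inequality gives
$$\mathfrak R_N\le\sqrt{2(\log2+S\varphi(H))/N}.$$
Finally, $\varphi(H)\le2H\log(eA/H)$ for $H\le A$, and $\varphi(H)\le2A\log(eH/A)$ for $H\ge A$.

*Case $H\ge SA$.* For fixed $P$, we have $\rho(\pi,P)=p_0^\top(I-\gamma P_\pi)^{-1}r_\pi$, where $P_\pi$ and $r_\pi$ are linear in $\pi$. The determinant of $I-\gamma P_\pi$ is positive. By Cramer's rule, $\rho(\pi,P)-l$ has the sign of a polynomial of degree at most $S$ in the $SA$ entries of $\pi$.

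If $q\ge SA$ models are shattered with any positive margin, Fact A.3 gives $2^{q/(SA)}\le4eS\cdot q/(SA)$. Hence $q\le C\,SA\log(eS)=Cd$. By Fact A.1 and Dudley's bound,
$$\mathfrak R_N\le\frac C{\sqrt N}\Big(1+\int_0^1\sqrt{d\log(2/t)}\,dt\Big)\le C\sqrt{d/N}.$$

For the last claim of the theorem, $q$ models shattered with margin $t$ force $t\le\mathfrak R_q\le C\sqrt{d/q}$. ∎

*Proof of Proposition 5.2.* The mean term contributes at most $2(1-\lambda)\mathfrak R_N$. Let $\mathcal G=\{\rho(\pi,\cdot):\pi\in\Pi'\}$, and write $\mathsf C_\nu(g)=\operatorname{CVaR}_\nu^\alpha[g]$. The quantity
$$E=\mathbb E\sup_{g\in\mathcal G}|\mathsf C_{\hat f}(g)-\mathsf C_f(g)|$$
is at most $2$. It remains to show that $E\le C\Lambda\sqrt{d/k}$, where $k=\beta N$.

*Step 1: finite classes.* Let $F$ and $\hat F$ be the distribution functions of $g$ under $f$ and $\hat f$. We have $\mathsf C_f(g)=1-\beta^{-1}\int_{-1}^1\min\{F(t),\beta\}\,dt$, and likewise for $\hat f$. The map $y\mapsto\min\{y^2,\beta\}$ is $2\sqrt\beta$-Lipschitz, so
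$$|\mathsf C_{\hat f}(g)-\mathsf C_f(g)|\le\frac2{\sqrt\beta}\int_{-1}^1\Big|\sqrt{\hat F(t)}-\sqrt{F(t)}\Big|\,dt.$$
The Kullback–Leibler divergence between Bernoulli laws with means $p,p'$ is at least $(\sqrt p-\sqrt{p'})^2$. By Chernoff's bound, the integrand exceeds $y$ with probability at most $2e^{-Ny^2}$. For a class of $M$ functions, it follows that
$$E\le C\sqrt{\log(2M)/k}.\tag{D.1}$$
Taking $M=A^S$ proves the claim for $\Pi_D$.

*Step 2: the factor $\beta^{-1/2}$.* The maximum in (2.1) is attained at some $|b|\le1$. Symmetrization and contraction, applied to the functions $(b-g)_+$, give
$$E\le\frac C\beta\big(\mathfrak R_N+N^{-1/2}\big)\le C\beta^{-1/2}\sqrt{d/k}.$$

*Step 3: the factor $L^2$, where $L=\log(eN)$.* By Step 2 we may assume $\beta\le1/4$. Since $E\le2$, we may also assume $k\ge C_0dL^4$ for a large absolute constant $C_0$.

Let $\hat f'$ be the empirical distribution of a second independent sample. By (D.1) with $M=1$ and Jensen's inequality,
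$$E\le\mathbb E\sup_{g\in\mathcal G}|\mathsf C_{\hat f}(g)-\mathsf C_{\hat f'}(g)|+C/\sqrt k.$$
Fix the $2N$ sampled models, and let an independent uniform sign $\varepsilon_i$ decide which of the models $i$ and $N+i$ belongs to the first sample. View $\mathcal G$ as a subset of $[-1,1]^{2N}$.

By Theorem 5.1 and Fact A.2, $\mathcal G$ has $\ell_\infty$-nets of log-size at most $CdL^2/t^2$ at all scales $t\in[1/(8N),2]$. Choose a net $\mathcal G_0\subseteq\mathcal G$ at a scale $t_0=CL\sqrt{d/k}$ for which $\log|\mathcal G_0|\le k/4$. The CVaR is $1$-Lipschitz in $\ell_\infty$, so replacing $\mathcal G$ by $\mathcal G_0$ costs at most $2t_0$.

Let $n=\lceil k\rceil\le N/2$, and let $I_g$ index the $4n$ smallest coordinates of $g$. The number of these indices in the first sample has mean $2n$. It is a constant plus a sum of at most $4n$ independent fair bits. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-k/4}$, both samples contain at least $n$ indices of $I_g$ for every $g\in\mathcal G_0$.

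For an empirical distribution on $N$ points, the maximum in (2.1) is attained at the $n$-th smallest value $b$. On the event above, for either sample, the vector $(b-g)_+$ is supported in $I_g$. It therefore belongs to
$$\mathcal V=\{(b-g)_+:\ g\in\mathcal G,\ |b|\le1,\ \text{at most }4n\text{ coordinates are nonzero}\},$$
a set that does not depend on the signs. Use the maximizer $b$ of the sample with the larger CVaR in both objectives. This gives
$$|\mathsf C_{\hat f}(g)-\mathsf C_{\hat f'}(g)|\le\frac1k\sup_{v\in\mathcal V}\Big|\sum_{i=1}^N\varepsilon_i(v_i-v_{N+i})\Big|.$$

The set $\mathcal V$ contains $0$. Discretizing $b$ shows that it too contains $\ell_\infty$-nets of log-size at most $CdL^2/t^2$, for $t\in[1/N,2]$. Two of its elements at $\ell_\infty$-distance $t$ are within $t\sqrt{8n}$ in $\ell_2$ and within $8nt$ in $\ell_1$.

Chain through these nets at the $O(L)$ dyadic scales between $1/N$ and $2$. By Massart's bound, each scale contributes at most $CL\sqrt{nd}$ to the expected supremum. The remainder is at most $8n/N\le4$. Collecting terms,
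$$E\le\frac C{\sqrt k}+2t_0+4e^{-k/4}+\frac{CL^2\sqrt{nd}}k\le CL^2\sqrt{d/k}.\qquad∎$$

## E Related Work

**Generalization over sampled MDPs.** The criterion, its sampled version and the exact-posterior guarantee are due to Lobo et al. (2020). The closest lower bound is that of Tamar et al. (2022). They show that the empirical optimum over history-dependent policies can need exponentially many sampled MDPs in the horizon. Their argument uses the history to identify a sampled model, so it does not apply to stationary policies. Ng and Jordan (2000) give uniform convergence bounds for policy search over sampled scenarios. Chávez and Li (2026) study sample complexity for static risk measures of the trajectory in a single MDP.

**Sample average approximation.** The upper bounds for $\Pi_D$ are finite-class bounds of a standard kind (Shapiro et al., 2014). They also follow from known CVaR concentration inequalities (Brown, 2007; Wang and Gao, 2010). Li (2026) gives upper and lower bounds for estimating divergence-based risk measures. The new parts of this paper are the lower bounds for both policy classes and the exact complexity (1.1) of $\Pi$.

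**Techniques.** The block encoding in Proposition 4.2 adapts the lower bound of Littlestone (1988) for sparse disjunctions. Our restart gate is a Bernoulli race in the sense of Dughmi et al. (2017). The growth of small differences through random gates resembles the chaotic regime of random neural networks (Poole et al., 2016). Maass (1994) proved superlinear VC dimension for neural networks, whose units can share intermediate values. A restart tree must instead use each subtree in one place only.

Drawing actions in advance is the stack representation of a Markov chain (Wilson, 1996). Our use of Warren's theorem follows Goldberg and Jerrum (1995). The passage from Rademacher complexity to $\ell_\infty$-nets follows Srebro et al. (2010).
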